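\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bg}{\mathbf{g}}

\title{Sharp jitter thresholds and minimax rates for additive shape invariant models of recurrent event data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experimenters jitter the onsets of successive stimuli so that overlapping neural responses can be told apart. In the additive shape invariant mixture model of Zhang and Chen, any positive amount of jitter makes the responses identifiable. We determine how much is needed to estimate them. We consider Poisson spike trains of $n$ neurons with unknown latencies, recorded over $R\ge M+3$ trials with $M\ge2$ stimuli, two of which have overlapping response windows. Onsets are jittered uniformly over a width $\tau$. Responses have Sobolev smoothness $s>3/2$ and integrals bounded away from zero. With $K$ clusters, the response shapes and their proportions can be estimated with vanishing minimax risk if and only if $n(R\tau^2)^{2K}\to\infty$. For one cluster, we find the order of the minimax risk jointly in $n$, $R$ and $\tau$, including all logarithmic factors. At fixed $\tau$, the rate for known latencies is attainable exactly when $n=O(R^{s-1/2})$. At fixed $R$ and $\tau$, the risk is of order $(\log n\,\log\log n)^{-2s}$.
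\end{abstract}

\section{Introduction}

A modern probe records hundreds of neurons at once, while the number of trials is limited by how long an animal stays on task. Within a trial, the stimuli follow each other closely and their responses overlap. The usual remedy is to randomize the onsets. In the experiment of \citet{St19}, for instance, an auditory cue follows a visual stimulus after a delay drawn from a window of $0.4$ seconds. Such a window cannot be widened at will without changing the task. Planning an experiment thus involves three quantities: the number of neurons $n$, the number of trials $R$, and the width $\tau$ of the jitter.

\citet{ZC24} proposed a model for these data in which each neuron belongs to one of $K$ clusters and responds to each stimulus with its own latency. They proved that randomized onsets make the model identifiable, and their condition holds for every $\tau>0$. Their simulations show more than this condition explains. The error depends on $\tau$, it falls more slowly in $n$ than in $R$, and it drops when the latencies are revealed. They left the theory of estimation open.

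Existing theory does not settle these points. Rates for shifted curves and shifted Poisson processes \citep{BGKM13,BG13,BoG13,ALSS25} concern a single component, so that onset randomization plays no role. Regression methods for overlapping responses \citep{SK15} take the time of each response as known. Moment theory for finite mixtures \citep{Li89,WY20} assumes finitely many atoms, whereas a cluster with unknown latencies is a continuum of translates.

In this paper, we find the limits that apply to every estimator in this model, under the smoothness, overlap and design conditions of Section~\ref{sec:model}. The governing quantity is
\[
\rho\equiv R\tau^2 .
\]
Moving a function $g$ from one response to an overlapping one changes the intensity by only about $\tau g'$. Hence $\rho$ measures what one neuron reveals about the decomposition. With $K$ clusters, we show that uniformly consistent estimation is possible exactly when
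\[
\tau\gg R^{-1/2}\,n^{-1/(4K)} .
\]
With one cluster, we give matching upper and lower bounds on the risk, which exhibit all three effects seen in the simulations.

Section~\ref{sec:one} treats one cluster, and Section~\ref{sec:mix} treats mixtures. Section~\ref{sec:est} describes the estimators behind the upper bounds. Section~\ref{sec:disc} lists open questions. All proofs are in the Supplementary Materials.

\section{Additive shape invariant model}\label{sec:one}

\subsection{Model}\label{sec:model}

Write $S^vf(t)\equiv f(t-v)$. Given the observed onsets $w_{r,m}$, the data are independent Poisson processes $N_{i,r}$ on $[0,T]$, for $i\in[n]$ and $r\in[R]$, with intensities
\begin{equation}\label{model1}
\lambda_{i,r}(t)=a+\sum_{m\in[M]}S^{v_{i,m}+w_{r,m}}f_m(t).
\end{equation}
The baseline $a$, the components $\mathbf f=(f_m)_m$ and the latencies $v_{i,m}\in[0,V]$ are unknown. We write $\|\cdot\|$ for $L^2$ norms and $\jj$ for the imaginary unit. The Fourier transform is $f^{\rm ft}(\xi)\equiv\int f(t)e^{-\jj\xi t}\dd t$, and $\|f\|_{H^s}^2\equiv(2\pi)^{-1}\int(1+\xi^2)^s|f^{\rm ft}|^2$. We make the following assumptions.
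\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item\label{A1} $M\ge2$, $V>0$, $T\ge T_0+V+W$, and $R\ge M+3$.
\item\label{A2} $w_{r,m}=b_m+\tau u_{r,m}$, where the $u_{r,m}$ are independent $\mathrm{Unif}(0,1)$ variables, $0<\tau\le1$, and $[b_m,b_m+\tau]\subset[0,W]$. Two response windows overlap: $|b_1-b_2|<T_0$.
\item\label{A3} $0\le a\le A$, $a+\sum_m\inf f_m\ge0$, and each $f_m$ belongs to
\[
\mathcal F_s\equiv\Big\{f:\ f=0\text{ outside }(0,T_0),\ \|f\|_{H^s}\le A,\ \big|\textstyle\int f\big|\ge\mu_0\Big\},
\]
where $s>3/2$ and $0<\mu_0\le\mu_*$.
\end{enumerate}
The design in \ref{A2} is the one simulated by \citet{ZC24}. The bound on $|\int f|$ keeps each response visible, like the bound on the first Fourier coefficient in \citet{BG13}. The constant $\mu_*>0$, defined in Section~\ref{sec:lower}, only ensures that the class is not too small. Throughout, the constants $c$, $C$ and those in $\lesssim$, $\asymp$ may depend on $M,K,T,T_0,V,W,(b_m),s,A,\mu_0$, but not on $n$, $R$ or $\tau$.

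Components are identifiable only up to shifts. We therefore use the pseudometrics
\[
d(f,g)\equiv\inf_u\|S^uf-g\|,\qquad
\mathbf d^2(\mathbf f,\tilde{\mathbf f})\equiv M^{-1}\sum_m d^2(f_m,\tilde f_m).
\]
The minimax risk is $\mathcal R(n,R,\tau)\equiv\inf_{\hat{\mathbf f}}\sup_{a,\mathbf f,\mathbf v}\E\,\mathbf d^2(\hat{\mathbf f},\mathbf f)$, where the expectation is over onsets and events.

\subsection{Minimax rate}

Define
\[
n_*\equiv1+\rho^{-2}+\frac{\rho^{s+1/2}}{R},\qquad
\ell\equiv\log\Big(e+\frac n{n_*}\Big),\qquad
q\equiv\log\Big(e+\frac1\rho\Big),
\]
\[
L_*\equiv\sqrt{\rho\,\ell}+\ell\log(e+\ell/q).
\]

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{A1}--\ref{A3}, the following hold uniformly in $n$, $R$ and $\tau$.
\begin{enumerate}[label=(P\arabic*),ref=P\arabic*]
\item\label{P1} If the latencies are known, the minimax risk is of order
\[
\mathcal R_0\equiv(nR)^{-2s/(2s+1)}+\min\{1,(n\rho)^{-1}\}.
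\]
\item\label{P2} If they are unknown, then $\mathcal R(n,R,\tau)\asymp\mathcal R_0+L_*^{-2s}$.
\end{enumerate}
\end{theorem}

The two terms of $\mathcal R_0$ are the costs of smoothing and of decomposition. The term $L_*^{-2s}$ is the cost of alignment: in the worst case, the phase of an oscillation at a frequency well above $L_*$ cannot be learned. Three special cases, with $R$ fixed and $n\to\infty$, are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Jitter & Order of $\mathcal R(n,R,\tau)$\\
\hline
$\tau$ fixed & $(\log n\,\log\log n)^{-2s}$\\
$\tau=n^{-\gamma}$ with $0<\gamma<1/4$ & $(\log n)^{-2s}$\\
$\tau=O(n^{-1/4})$ & $1$\\
\hline
\end{tabular}
\end{center}
With known latencies, $\tau\gg n^{-1/2}$ would suffice for consistency.

If $\tau$ is fixed and $R$ varies, then $n_*\asymp R^{s-1/2}$ and $\mathcal R_0\asymp R^{-s}(n/n_*)^{-2s/(2s+1)}$, while $R^{-s}\ell^{-4s}\lesssim L_*^{-2s}\lesssim R^{-s}$. Hence $\mathcal R\asymp\mathcal R_0$ if and only if $n=O(R^{s-1/2})$. Neurons beyond this number reduce the minimax risk only logarithmically.

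\subsection{Connections with existing results}

The closest rates are for one periodic component. \citet{BGKM13} obtain polynomial rates for shifted Poisson processes when the shifts have a known density with polynomially decaying Fourier coefficients. \citet{BG13} study Gaussian regression with an unknown shift law. With design points in the role of $R$, their upper bound is $R^{-1}+(nR)^{-2s/(2s+1)}$ when $n$ is a small power of $R$, and their lower bound contains only the second term. \citet{BoG13} prove a logarithmic lower bound for a loss that is not shift invariant, and expect a polynomial rate under a shift invariant loss. Theorem~\ref{thm:rate} rules out such a rate in the present model.

A second connection is with repeated measurements and multi-reference alignment. \citet{Ab19} show that second moments can suffice when shifts are not uniform. \citet{ALSS25} recover a compactly supported signal through the identity of \citet{Ko67}, with rates under conditions on its Fourier transform. We use the same identity, but we place no condition on the transform away from zero. For two replicates with unknown noise, \citet{CGL24} obtain the minimax rate $(\log\log n/\log n)^{2s}$ for a compactly supported latent density. In our rate the iterated logarithm is a gain. It arises because the transform of a compactly supported response cannot be uniformly small on many scales, and correlations of high order exploit a favorable scale. Perturbing a phase to obtain a lower bound is an idea of \citet{BNR20}. A truncated logarithm like $\ell$ appears in \citet{Fa26} for Poisson mixing densities.

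\section{Additive shape invariant mixture model}\label{sec:mix}

\subsection{Model}

Now let neuron $i$ have an unknown membership $z_i\in[K]$, and let
\begin{equation}\label{model2}
\lambda_{i,r}(t)=a_{z_i}+\sum_{m\in[M]}S^{v_{i,m}+w_{r,m}}f_{z_i,m}(t).
\end{equation}
Each pair $(a_k,\mathbf f_k)$ satisfies \ref{A3}. The target is the \emph{shape distribution} $G\equiv n^{-1}\sum_i\delta_{\mathbf f_{z_i}}$, which lists the responses of the clusters together with their proportions. Let $d_{\rm W}$ be the 2-Wasserstein distance induced by $\mathbf d$, and put
\[
\mathcal R_K(n,R,\tau)\equiv\inf_{\hat G}\ \sup_{\mathbf z,\mathbf a,\mathbf f,\mathbf v}\E\,d_{\rm W}^2(\hat G,G).
\]
We assume neither a minimal cluster size nor a separation between clusters.

\subsection{Identifiability}

When $\rho$ is small, a moment of order $k$ of the responses is visible only if $n\rho^k$ is large. The question is then how many moments identify $G$.

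Call \emph{$K$-population} the law of $\bg=(S^{v_m}f_{z,m})_{m}\in\mathcal H\equiv L^2[0,T]^M$, where $(z,\mathbf v)$ has any law on $[K]\times[0,V]^M$ and the $f_{k,m}$ are nonzero real $L^2$ functions vanishing outside $(0,T_0)$. The \emph{shape} of $\bg$ is its class under separate shifts of the $M$ coordinates.

\begin{proposition}\label{prop:mom}
For all $K\ge1$ and $M\ge2$, the following hold.
\begin{enumerate}[label=(P\arabic*),ref=P\arabic*,start=3]
\item\label{P3} Two $K$-populations with the same moments $\E\,\bg^{\otimes k}$, $k\le2K$, have the same distribution of shapes.
\item\label{P4} There are two $K$-populations with smooth nonnegative components whose moments agree up to order $2K-1$ and which have no shape in common.
\end{enumerate}
\end{proposition}

Without latencies, the classical count is $2K-1$ moments \citep{Li89,WY20}. An arbitrary latency distribution in every cluster therefore costs exactly one more.

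The example for \ref{P4} is short. Let $h^-$ and $h^+$ be two translates of a narrow nonnegative bump, with disjoint supports and at most $V$ apart. For $x\in[0,1]$, let the first two responses be
\begin{equation}\label{example}
g_1=(1-x)h^-+xh^+,\qquad g_2=xh^-+(1-x)h^+,
\end{equation}
and keep the other responses fixed. Put $x=j/(2K)$, where $j$ is $\mathrm{Binomial}(2K,1/2)$, conditioned to be even in one population and odd in the other. The even population has $K+1$ atoms. It has only $K$ clusters, because $x=0$ and $x=1$ differ by an exchange of latencies.

\subsection{Estimation}

\begin{theorem}\label{thm:mix}
Fix $K\ge1$ and consider any sequence of triples $(n,R,\tau)$ under Assumptions \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(P\arabic*),ref=P\arabic*,start=5]
\item\label{P5} $\mathcal R_K(n,R,\tau)\to0$ if and only if $n(R\tau^2)^{2K}\to\infty$.
\item\label{P6} The condition remains necessary if all components are known to be nonnegative, and if the onsets are any values in $[b_m,b_m+\tau]$ chosen before the experiment.
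\end{enumerate}
\end{theorem}

Below the threshold, two fixed and identifiable populations cannot be told apart reliably. To remain at the threshold after halving the jitter, one needs either $4$ times as many trials or $16^K$ times as many neurons.

\section{Estimators}\label{sec:est}

\subsection{The unmixing step}

We regard the trials of neuron $i$ as one Poisson process $N_i$ with intensity $\lambda_i$ on $\cX\equiv[R]\times[0,T]$. Since $\|f\|_\infty\le\|f\|_{H^s}$, we have $\lambda_i\le(M+1)A$. Let $g_{i,m}\equiv S^{v_{i,m}}f_{z_i,m}$ and $\bg_i\equiv(g_{i,m})_m$. For $\phi\in L^2[0,T]$, Lemma~\ref{lem:unmix} constructs from the onsets a weight $U_m\phi$ on $\cX$ with $\int(U_m\phi)\lambda_i=\int\phi\,g_{i,m}$.

Assign each event at random to one of $J$ groups. This gives independent Poisson processes $N_i^{(1)},\dots,N_i^{(J)}$ with intensity $\lambda_i/J$. Given the onsets,
\begin{equation}\label{Y}
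Y^{(l)}_{i,m}(\phi)\equiv J\int U_m\phi\dd N_i^{(l)}
\end{equation}
has mean $\int\phi\,g_{i,m}$ and variance at most $CJ\|U_m\phi\|^2$.

\subsection{The alignment estimator}

Let $K=1$ and $J=3$. Fix $m$ and drop it from the notation. Let $\hat\mu$ be a point of $\{|x|\ge\mu_0\}$ nearest to $n^{-1}\sum_iY_i^{(1)}(1)$. With $\iota(t)\equiv t$ and $e_\xi(t)\equiv e^{-\jj\xi t}$, put
\[
Z_i(\xi)\equiv\prod_{x\in N_i^{(2)}}\big\{1+3\jj\xi\,(U\iota)(x)/\hat\mu\big\},\qquad
\hat f^{\,\rm ft}(\xi)\equiv\frac{\mathbf 1(|\xi|\le\hat L)}{n}\sum_iZ_i(\xi)\,Y_i^{(3)}(e_\xi).
\]
The cutoff is
\[
\hat L\equiv\min\big\{(nR)^{1/(2s+1)},\sqrt{\eta\ell}/\sigma\big\},\qquad
\eta\equiv\frac1{8s+2},\qquad
\sigma^2\equiv\frac1\rho+\frac{3(M+1)A\|U\iota\|^2}{\mu_0^2}.
\]
When $\hat\mu=\int f$, the product $Z_i$ is an unbiased estimator of the phase factor that aligns neuron $i$. It avoids the blurring caused by plugging in an estimated latency, in the spirit of the Gaussian corrections of \citet{Ste89}.

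\subsection{The moment estimator}

Let $p_0,\dots,p_{D-1}$ be the orthonormal polynomials on $[0,T]$ of degree less than $D$, and let $\Pi$ project each coordinate onto their span. For $k\le J$, put
\[
\cM_k\equiv\frac1n\sum_i\bg_i^{\otimes k},\qquad
\hat\bg_i^{(l)}\equiv\Big(\sum_{j<D}Y^{(l)}_{i,m}(p_j)\,p_j\Big)_m,\qquad
\hat\cM_k\equiv\frac1n\sum_i\hat\bg_i^{(1)}\otimes\dots\otimes\hat\bg_i^{(k)}.
\]
The estimator minimizes $\max_{k\le J}\|\hat\cM_k-\Pi^{\otimes k}\cM_k\|$ over $(\mathbf z,\mathbf f,\mathbf v)$. A measurable minimizer exists because $\mathcal F_s$ is compact in $L^2$. Let $\Gamma\equiv\sum_{m,j}\|U_mp_j\|^2$. Independence and Lemma~\ref{lem:unmix} give
\begin{equation}\label{mse}
\E\big(\|\hat\cM_k-\Pi^{\otimes k}\cM_k\|^2\mid\mathbf w\big)\le\frac{(C+CJ\Gamma)^k-C^k}{n},
\qquad \E\Gamma\lesssim\frac D\rho .
\end{equation}

\section{Discussion}\label{sec:disc}

We have quantified the randomization that additive shape invariant models require. Several questions remain. First, for $K\ge2$ we have found the threshold for consistency but not the rate above it. Second, the threshold holds for nonnegative responses, but our proof of the exact rate in Theorem~\ref{thm:rate} pairs an excitatory response with an inhibitory one. The rate over nonnegative responses may depend differently on $\tau$. Third, the results concern the worst case, and particular responses may be much easier to estimate. Finally, our estimators use the constants of the class, and we do not know whether the moment estimator can be computed efficiently.

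\appendix
\begin{center}\huge Supplementary Materials\end{center}

We repeatedly use the generating functional of a Poisson process $N$ with intensity $\lambda$: for complex $u$ with $\int|u|\lambda<\infty$,
\begin{equation}\label{pgf}
\E\prod_{x\in N}\{1+u(x)\}=\exp\int u\lambda .
\end{equation}

\section{Proof of Theorem~\ref{thm:rate}}

Section~\ref{sec:up1} proves $\mathcal R\lesssim\mathcal R_0+(\rho\ell)^{-s}$ when $\rho\ge\rho_0\equiv M+2\lceil s\rceil+1$. Section~\ref{sec:up2} proves $\mathcal R\lesssim\{\ell\log(e+\ell/q)\}^{-2s}$ for all $\rho$. Since $\sqrt{\rho\ell}\lesssim\ell$ when $\rho<\rho_0$, these two bounds give the upper bound in \ref{P2}. Section~\ref{sec:lower} proves the lower bounds.

For the upper bounds, fix $m$ and write $f=f_m$, $g_i=g_{i,m}$ and $\mu=\int f$. Let $c_i\equiv\mu^{-1}\int t\,g_i(t)\dd t$, so that $|c_i|\le C$. The centered function $S^{-c_i}g_i$ does not depend on $i$, and we denote its Fourier transform by $F$. Thus $g_i^{\rm ft}(\xi)=e^{-\jj\xi c_i}F(\xi)$, and it suffices to estimate $F$ in $L^2$.

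\subsection{Risk of the alignment estimator}\label{sec:up1}

Since $R\ge\rho\ge\rho_0$, Lemma~\ref{lem:unmix} gives, for $0<p\le\lceil s\rceil$,
\begin{equation}\label{momb}
\E(\hat\mu-\mu)^2\lesssim\frac1{n\rho},\qquad
\E\sigma^{2p}\lesssim\rho^{-p},\qquad
\big(\E\|Ue_\xi\|^4\big)^{1/2}\lesssim\frac1R+\frac1{\rho(1+\xi^2)}.
\end{equation}
Condition on the onsets and on $\hat\mu$. By \eqref{pgf},
\[
\E Z_i(\xi)=\exp(\jj\xi c_i\mu/\hat\mu),\qquad \E|Z_i(\xi)|^2\le\exp(\sigma^2\xi^2).
\]
For $|\xi|\le\hat L$, the bias of $\hat f^{\,\rm ft}(\xi)$ as an estimator of $F(\xi)$ is therefore at most $C|\xi F(\xi)||\hat\mu-\mu|$. It contributes $O\{(n\rho)^{-1}\}$ to the risk. The frequencies above $\hat L$ contribute at most $C\,\E\hat L^{-2s}\lesssim\mathcal R_0+(\rho\ell)^{-s}$. The conditional variance is at most
\begin{equation}\label{var}
n^{-1}|F(\xi)|^2\big(e^{\sigma^2\xi^2}-1\big)+Cn^{-1}e^{\sigma^2\xi^2}\|Ue_\xi\|^2 .
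\end{equation}

For $|\xi|\le\hat L$ we have $e^{\sigma^2\xi^2}-1\le2\sigma^2\xi^2+e^{\eta\ell}|\sigma\xi|^{2s}$. Also $e^\ell\le4n$. So the first term of \eqref{var} contributes at most a constant times $(n\rho)^{-1}+e^{-\ell/2}\rho^{-s}$.

For the second term, use $e^{\sigma^2\xi^2}\le e+e^{\eta\ell}\min(1,|\sigma\xi|^{1/2})$ and
\[
\hat L\le\bar L\equiv\min\big\{(nR)^{1/(2s+1)},\sqrt{\rho\ell}\big\}.
\]
By \eqref{momb} and the Cauchy--Schwarz inequality, its contribution is at most a constant times
\[
\mathcal R_0+\frac{e^{\eta\ell}\bar L}{nR}+\frac{e^{\eta\ell}}{n\rho^{5/4}} .
\]
If $n\le n_*$, then $\ell\le2$ and this is $O(\mathcal R_0)$. Suppose $n>n_*$. Then $e^\ell\le4n/n_*\le4nR\rho^{-s-1/2}$, so the middle term is at most $4\sqrt\ell\,e^{-\ell/2}\rho^{-s}$. The last term is at most $(n\rho)^{-1}$ if $e^{\eta\ell}\le\rho^{1/4}$. Otherwise $\rho^s\le e^{4s\eta\ell}$, and the last term is at most $4e^{-(1-\eta)\ell}\le4e^{-\ell/2}\rho^{-s}$. Since $\sqrt\ell\,e^{-\ell/2}\lesssim\ell^{-s}$, the risk is $O\{\mathcal R_0+(\rho\ell)^{-s}\}$.

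With known latencies, replace $Z_i(\xi)$ by $e^{\jj\xi v_{i,m}}$ and $\hat L$ by $(nR)^{1/(2s+1)}$. Lemma~\ref{lem:unmix} with $p=1$ bounds the risk by $C\{(nR)^{-2s/(2s+1)}+(n\rho)^{-1}\}$ for every $\rho$. The zero estimator has bounded risk. This proves the upper bound in \ref{P1}.

\subsection{Risk of the moment estimator}\label{sec:up2}

The loss is bounded, so we may assume that $\ell$ exceeds a large constant. Take
\[
D=\lceil\ell^2\rceil,\qquad J=2+\big\lfloor\tfrac12\sqrt{\ell/q}\big\rfloor .
\]
Then $\log J\asymp\log(e+\ell/q)$ and $J\le2+\sqrt\ell$. Tildes denote quantities computed from the fitted parameters.

\paragraph{Step 1: the fitted moments are accurate.}
Let $\bar\rho=\min(1,\rho)$. We have $n\bar\rho^2\ge n/n_*\ge e^\ell/2$ and $\bar\rho^{-(J-2)}\le e^{q(J-2)^2}\le e^{\ell/4}$. By Markov's inequality, $\Gamma\le\ell^{4s+2}/\rho$ except with probability $O(\ell^{-4s})$. On this event, the bound in \eqref{mse} is at most $n^{-1}\bar\rho^{-J}\ell^{CJ}\le e^{-3\ell/4+o(\ell)}$. By Chebyshev's inequality and the definition of the estimator, except with probability $O(\ell^{-4s})$,
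\[
\max_{k\le J}\|\Pi^{\otimes k}(\cM_k-\tilde\cM_k)\|\le2e^{-\ell/4}.
\]
The exceptional event contributes less than the claimed rate, so we work on its complement.

Consider test functions $\phi(t)=t^be^{-\jj zt}$ with $b\in\{0,1\}$ and complex $|z|\le\ell^{3/2}$. Truncating the Taylor series gives $\|\phi-\Pi\phi\|\le Ce^{-D+eT|z|}\le e^{-\ell^2/2}\|\phi\|$. Moreover $\|\cM_k-\tilde\cM_k\|\le C^k$. Hence, for any $k\le J$ such functions,
\begin{equation}\label{close}
\Big|\frac1n\sum_i\prod_{l\le k}\int\phi_lg_i-\frac1n\sum_i\prod_{l\le k}\int\phi_l\tilde g_i\Big|
\le\epsilon\prod_{l\le k}\|\phi_l\|,\qquad\epsilon\equiv3e^{-\ell/4}.
\end{equation}

\paragraph{Step 2: frequencies of order $\ell$.}
Let $x=c_0\ell$, with a small $c_0>0$ chosen at the end. The constants $C$ below do not depend on $c_0$, and we take $\ell$ so large that $x\ge J$. Put $E(z)\equiv n^{-1}\sum_ie^{-\jj zc_i}$. Then
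\begin{align*}
\mu F(z)E(z)&=\frac1n\sum_i\iint e^{-\jj zt}g_i(t)g_i(t')\dd t\dd t',\\
\mu F'(z)E(z)&=-\frac{\jj}n\sum_i\iint(t-t')e^{-\jj zt}g_i(t)g_i(t')\dd t\dd t'.
\end{align*}
By \eqref{close}, both functions are within $e^{Cx}\epsilon$ of their fitted versions on $|z|\le2x$.

Each of $F,F',E$ and its fitted version is bounded by $Ce^{C|z|}$. Apply Lemma~\ref{lem:entire}(i) to $FE\tilde F\tilde E/(\mu\tilde\mu)$. It gives a circle about the origin, of radius in $[x,2x]$, on which all four factors have modulus at least $e^{-Cx}$. Dividing the two identities, we obtain on this circle
\[
|F'/F-\tilde F'/\tilde F|\le e^{Cx}\epsilon,\qquad\text{and hence}\qquad|(\tilde F/F)'|\le e^{Cx}\epsilon .
\]
Integrating along the circle gives $|\tilde F-\kappa F|\le e^{Cx}\epsilon$ for a constant $\kappa$. By the maximum principle, this bound also holds inside. At $z=0$ we have $|\tilde\mu-\mu|\le C\epsilon$ by \eqref{close}, so $|\kappa-1|\le e^{Cx}\epsilon$. Therefore
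\begin{equation}\label{low}
|F(z)-\tilde F(z)|\le e^{Cx}\epsilon\qquad\text{for }|z|\le x .
\end{equation}

\paragraph{Step 3: frequencies of order $\ell\log J$.}
Suppose that $\sqrt J\log J\le J-3$, which holds once $J$ exceeds an absolute constant. Let $\Omega=\log(C_0/|F|)\ge0$ be the even function of Lemma~\ref{lem:entire}(ii). The interval $[x/\sqrt J,x]$ has measure $\frac12\log J$ under $\mathrm d\xi/\xi$, and the integral of $\Omega(\xi)/\xi^2$ over it is at most $C$. So it contains a point $\xi_0$ with
\[
\Omega(\xi_0)\le C\xi_0/\log J .
\]
Given $0\le\xi\le x\log J$, write $\xi=k\xi_0+\xi'$ with $k$ an integer and $0\le\xi'<\xi_0$. Then $k\le J-3$. Since $\int_{-x}^x\Omega\le Cx^2$, we can choose $\xi_1\in[0,x]$ such that $\xi_2\equiv\xi'-\xi_1\in[-x,x]$ satisfies $\Omega(\xi_1)+\Omega(\xi_2)\le Cx$. Consequently,
\[
P\equiv F(-\xi_0)^kF(-\xi_1)F(-\xi_2)\quad\text{satisfies}\quad|P|\ge e^{-Cx}.
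\]
The $k+3$ frequencies in $F(\xi)P$ sum to zero, so the latencies cancel from the corresponding moment. Thus \eqref{close} gives $|F(\xi)P-\tilde F(\xi)\tilde P|\le C^J\epsilon$, while \eqref{low} gives $|P-\tilde P|\le C^Je^{Cx}\epsilon$. Since $J\le x$, we obtain $|F(\xi)-\tilde F(\xi)|\le e^{Cx}\epsilon$. Negative $\xi$ follow by conjugation.

Now choose $c_0$ so that $Cx\le\ell/8$. Use Step 3 when it applies, and \eqref{low} when $J$ is bounded. The Sobolev bound controls the remaining frequencies, so
\[
d^2(\tilde f,f)\lesssim\ell^2e^{-\ell/4}+(\ell\log J)^{-2s}\lesssim\{\ell\log(e+\ell/q)\}^{-2s}.
\]

\subsection{Lower bounds}\label{sec:lower}

\paragraph{A submodel.}
We condition on the onsets and use only that $u_{r,m}\in[0,1]$. By \ref{A2}, there are $t_0$ and $0<\delta\le\min(1,V/2)$ with $[t_0-2\delta,t_0+2\delta]\subset(b_m,b_m+T_0)$ for $m=1,2$. Let $\omega\equiv4\pi/\delta$, and let $h$ be a bump from Lemma~\ref{lem:bump}, with $B=D=1$ unless stated otherwise. Choose $\mu_*>0$ so that $\|\mu_*h\|_{H^s}\le A/(4M)$ for all $B$ and $D$.

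Set $a=A$. For $m\ge3$, fix $f_m$ as a translate of $\mu_*h$ and fix its latencies. For $m=1,2$, let $f_m=S^{t_0-b_m}\varphi_m$, where $\varphi_m$ is supported in $[-2\delta,2\delta]$, $\|\varphi_m\|_{H^s}\le A/(2M)$ and $|\int\varphi_m|\ge\mu_*$. Write the latencies of a neuron as $\delta+v_m$ with $|v_m|\le\delta$. Then \ref{A3} holds, and the intensity of the neuron is
\[
\lambda_0+X_1S^{v_1}\varphi_1+X_2S^{v_2}\varphi_2\in[A/2,3A/2],\qquad
(X_m\varphi)(r,t)\equiv\varphi(t-t_0-\delta-\tau u_{r,m}),
\]
where $\lambda_0$ is known. With $X\equiv X_1-X_2$, we have
\begin{equation}\label{X}
\|X_m\varphi\|^2\le R\|\varphi\|^2,\qquad\|X\varphi\|^2\le\rho\|\varphi'\|^2 .
\end{equation}

If two such profiles $\varphi,\tilde\varphi$ are even, then $d(\varphi,\tilde\varphi)\gtrsim\|\varphi-\tilde\varphi\|$. Indeed, for $|u|>4\delta$ the supports of $S^u\varphi$ and $\tilde\varphi$ are disjoint. For $|u|\le4\delta$, we have $\mu_*|u|\le|\int t(S^u\varphi-\tilde\varphi)|\lesssim\|S^u\varphi-\tilde\varphi\|$ and $\|\varphi-\tilde\varphi\|\le\|S^u\varphi-\tilde\varphi\|+A|u|$. All profiles in this subsection are even.

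Latencies will be drawn independently across neurons, and we compare the resulting laws of one neuron. We use the two-point and Assouad bounds \citep[Chapter~2]{Ts09} in the following form. If two such laws have $\chi^2$ divergence $O(1/n)$, or $L^1$ distance at most $1/n$, the risk is at least a constant times the squared distance between the two hypotheses. If all neighboring vertices of a $k_0$-dimensional cube have $\chi^2$ divergence $O(1/n)$, and $\mathbf d^2$ is at least $c\epsilon^2$ times the Hamming distance, the risk is $\gtrsim k_0\epsilon^2$. By \eqref{pgf}, the $\chi^2$ divergence between fixed intensities $\lambda+\gamma$ and $\lambda$ is $\exp(\int\gamma^2/\lambda)-1$.

Below, $c_1$ is a small constant and $C_1$ a large one. Frequencies $L$ are rounded up to a positive multiple of $\omega$.

\paragraph{Step 1: known latencies.}
Let $v_1=v_2=0$. Compare $\varphi_1=-\varphi_2=(1+x)\mu_*h$ for $x=0$ and $x=\min\{1,(n\rho)^{-1/2}\}$. By \eqref{X}, the divergence is $O(1/n)$. So the risk is $\gtrsim\min\{1,(n\rho)^{-1}\}$.

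Next, for $L=k_0\omega$ and $\epsilon=c_1L^{-s-1/2}$, consider the cube
\begin{equation}\label{cube}
\varphi_1=\mu_*h+\sum_{k_0\le k<2k_0}\kappa_k\psi_k,\quad\varphi_2=-\mu_*h,\qquad
\psi_k(t)\equiv\epsilon h(t)\cos(k\omega t),\quad\kappa_k=\pm1 .
\end{equation}
Any signed sum of distinct $\psi_k$ has integral zero and $H^j$ norm $O(\epsilon L^{j+1/2})$ for each integer $j\ge0$. By interpolation its $H^s$ norm is $O(c_1)$, so the cube lies in the submodel. On $[-\delta/4,\delta/4]$, the cosines are orthogonal and $h$ is constant. Hence $\mathbf d^2$ is at least $c\epsilon^2$ times the Hamming distance. For $L=(nR)^{1/(2s+1)}$, neighbors have divergence $O(R\epsilon^2)=O(1/n)$. So the risk is $\gtrsim L^{-2s}$. This proves \ref{P1}, and also $\mathcal R\gtrsim\mathcal R_0$.

\paragraph{Step 2: exchanging the response and the latency density.}
For $\epsilon=c_1L^{-s}$, consider the two hypotheses
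\[
\varphi_1(t)=-\varphi_2(t)=\mu_*h(t)(1\pm\epsilon\cos Lt),\qquad
v_1=v_2=v\ \text{ with density }\ h(v)(1\mp\epsilon\cos Lv).
\]
They lie in the submodel, and their distance is $\gtrsim L^{-s}$. Define
\[
\gamma(v,\vartheta)\equiv X\big[\mu_*h(t-v)\{1+\epsilon\cos(Lt-\vartheta)\}\big],\qquad
\nu(v,\vartheta)\equiv h(v)(1-\epsilon\cos\vartheta),
\]
where $X$ acts in the variable $t$. Under the first hypothesis, the intensity is $\lambda_0+\gamma$ and the latency density is $\nu$, both evaluated at $\vartheta=Lv$. Under the second, they are evaluated at $\vartheta=Lv+\pi$.

A subscript $z$ will mean that $h(t-v)$ and $h(v)$ are replaced by the Taylor polynomials $h_{-z}(t-v)$ and $h_z(v)$ of Lemma~\ref{lem:bump}. For any holomorphic function of these quantities, the chain rule shows that its $D$-th derivative in $z$ at $0$ equals the $D$-th derivative in $v$ of the original function. This is the property required in Lemma~\ref{lem:osc}. Since $\epsilon L\lesssim1$, \eqref{X} and Lemma~\ref{lem:bump} give, for $|z|\le y_0$,
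\begin{equation}\label{cplx}
\|\gamma\|\lesssim\sqrt\rho,\qquad\|\gamma_z-\gamma\|\lesssim\sqrt\rho\,e^B|z|,\qquad|\nu_z|\lesssim e^B .
\end{equation}

\emph{The case $\rho<1$.} Take $D=\lceil\ell\rceil$, $B=\min(D,\lceil q/2\rceil)$ and $L=C_1D/y_0$. Then $\rho e^{2B}\lesssim1$ and $L\asymp\ell\log(e+\ell/q)$. Convolution is commutative, so the mean intensity is the same under both hypotheses. The term $k=1$ in Lemma~\ref{lem:pois}(ii) therefore vanishes. The sum of the other terms is the squared norm of $\int\{\Psi(v,Lv)-\Psi(v,Lv+\pi)\}\dd v$, where
\[
\Psi\equiv\nu\cdot\Big(\sqrt{(2/A)^k/k!}\;(\lambda_0+\gamma-\lambda')^{\otimes k}\Big)_{k\ge2}\in\bigoplus_{k\ge2}L^2(\cX^k).
\]
By \eqref{cplx}, $\|\lambda_0+\gamma_z-\lambda'\|^2\lesssim\rho e^{2B}\lesssim1$ on $|z|=y_0$. Hence $\|\Psi_z\|\lesssim\rho e^{3D}$ there. For large $C_1$, Lemma~\ref{lem:osc} bounds the divergence by $\rho^2e^{-D}$. This is at most $3/n$, because $n_*\le3\rho^{-2}$. Thus $\mathcal R\gtrsim L^{-2s}\gtrsim L_*^{-2s}$, which completes the proof for $\rho<1$.

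\emph{The case $\rho\ge1$.} Let $\ell_0\equiv\log(en)$. Take $B=1$, $D=\lceil\ell_0\rceil$, $y=\min(y_0,\sqrt{D/\rho})$ and $L=C_1D/y$. Put $\Psi\equiv\nu\,\cL(\lambda_0+\gamma)$, with $\cL$ as in Lemma~\ref{lem:pois}. By \eqref{cplx} and Lemma~\ref{lem:pois}(i), $\|\Psi_z\|_1\le e^{CD}$ on $|z|=y$. For large $C_1$, Lemma~\ref{lem:osc} bounds the $L^1$ distance between the two laws by $e^{-D}\le1/n$. Therefore
\begin{equation}\label{l0}
\mathcal R\gtrsim\big\{\sqrt{\rho\ell_0}+\ell_0\log(e+\ell_0)\big\}^{-2s}.
\end{equation}

\paragraph{Step 3: the transition near $n_*$.}
It remains to replace $\ell_0$ by $\ell$ when $\rho\ge1$. Fix a small constant $\eta_0\in(0,1/2]$. If $\ell\ge\eta_0\ell_0$, then \eqref{l0} suffices. If $n\le\rho^{s-1}$, then $L_*^{-2s}\le\rho^{-s}\le(n\rho)^{-1}$, and Step 1 suffices. So assume that $\ell<\eta_0\ell_0$ and $n>\rho^{s-1}$.

We first locate the parameters. Since $R\ge\rho$, we have $n^{1-\eta_0}\le en_*\le3e\rho^s$. Hence $1\le\ell\le C\eta_0\log(e\rho)$, with $C$ independent of $\eta_0$. Taking $\eta_0$ small thus forces $\rho$ to be large and gives $e^\ell\le\rho^{C\eta_0}$. It follows that $n_*\ge ne^{-\ell}\ge\rho^{s-1-C\eta_0}\ge4$. So $\rho^{s+1/2}/R\ge n_*/2$, and $R\le2\rho^{3/2+C\eta_0}$. Because $s>3/2$, for small $\eta_0$ we obtain
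\begin{equation}\label{window}
R\rho^{-s}\le e^{-4\ell},\qquad nR\le2e^\ell\rho^{s+1/2}.
\end{equation}

Take $B=1$, $D=\lceil2\ell\rceil$, $y=\sqrt{D/\rho}$ and $L=C_1D/y\asymp\sqrt{\rho\ell}$. Here $y\le y_0$, because $\rho$ is large and $D\le1+\log\rho$. Use the cube \eqref{cube}, now with $v_1=v_2=v$ drawn from $h$. Fix a coordinate $k$ and the other signs, and put
\[
\lambda_v\equiv\lambda_0+\mu_*XS^vh,\qquad
\gamma_v\equiv X_1S^v\psi_k,\qquad
\zeta_v\equiv X_1S^v\sum_{l\ne k}\kappa_l\psi_l,\qquad
x\equiv\sqrt R\,\epsilon .
\]
By \eqref{window}, we have $x\le1$, $\|\gamma_v\|\lesssim x$ and $\|\zeta_v\|\lesssim e^{-2\ell}$. Define
\[
P(\alpha,\beta)\equiv\int h(v)\,\cL(\lambda_v+\alpha\gamma_v+\beta\zeta_v)\dd v .
\]
The two neighboring laws have densities $P_\pm\equiv P(\pm1,1)$. By Lemma~\ref{lem:pois}(i), $P$ is holomorphic, and $\|P\|_1\le C$ for $|\alpha|\le1/x$ and $|\beta|\le e^{2\ell}$. The Schwarz lemma in $\beta$ gives
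\[
\|P(\alpha,1)-P(\alpha,0)\|_1\lesssim e^{-2\ell}\qquad\text{for }|\alpha|\le1/x .
\]
For such $\alpha$, apply Lemma~\ref{lem:osc} at the frequency $k\omega\ge L$ to
\[
\Psi(v,\vartheta)\equiv h(v)\,\cL\big(\lambda_v+\alpha\epsilon X_1[h(t-v)\cos(k\omega t-\vartheta)]\big).
\]
On $|z|=y$, the argument of $\cL$ in $\Psi_z$ is at squared distance $O(\rho y^2+1)=O(D)$ from $\lambda_v$. So $\|\Psi_z\|_1\le e^{CD}$, and $\|P(\alpha,0)-P(-\alpha,0)\|_1\le e^{-D}$ for large $C_1$. Hence $\|P(\alpha,1)-P(-\alpha,1)\|_1\lesssim e^{-2\ell}$ for $|\alpha|\le1/x$. The Schwarz lemma in $\alpha$ now gives
\[
\|P_+-P_-\|_1\lesssim xe^{-2\ell}.
\]
The function $(a,b)\mapsto a^4/b^3$ is convex for $b>0$. So Lemma~\ref{lem:pois}(iii) gives $\int(P_+-P_-)^4/P_-^3\lesssim x^4+R\epsilon^4\lesssim x^4$. By H\"older's inequality and \eqref{window},
\[
\int\frac{(P_+-P_-)^2}{P_-}\le\|P_+-P_-\|_1^{2/3}\Big\{\int\frac{(P_+-P_-)^4}{P_-^3}\Big\}^{1/3}
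\lesssim R\rho^{-s-1/2}e^{-4\ell/3}\lesssim\frac1n .
\]
The Assouad bound gives $\mathcal R\gtrsim(\rho\ell)^{-s}\ge L_*^{-2s}$. This proves \ref{P2}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:mom}}

We prove \ref{P3} for finite nonnegative measures $\nu,\tilde\nu$ of the stated form whose moments of orders $0,\dots,2K$ agree. We use induction on $M\ge0$, for all $K$ at once. For $M=0$, the claim is that the total masses agree. Let $M\ge1$, and discard clusters of zero mass.

The first coordinates under $\nu$ and $\tilde\nu$ take at most $2K$ shapes in total. By Lemma~\ref{lem:indep}, the two laws of the first coordinate agree. In particular, they involve the same $K_1\le K$ shapes. Let $\nu_j$ and $\tilde\nu_j$ be the restrictions to the $j$-th of these shapes, projected onto the other $M-1$ coordinates. Each has at most $K'\equiv K-K_1+1$ clusters. By induction, it suffices to show that their moments agree up to order $2K'$.

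This is immediate if $K_1=1$. If $K_1\ge2$, multiply $\nu-\tilde\nu$ by a product of at most $2K-K_1$ bounded linear functionals of the other coordinates. Under the resulting signed measure, the moments of the first coordinate vanish up to order $K_1$. By Lemma~\ref{lem:indep} with $N=K_1$, this measure gives zero mass to each of the $K_1$ shapes. So the moments of $\nu_j$ and $\tilde\nu_j$ agree up to order $2K-K_1$. This order is at least $2K'$, because $K_1\ge2$. Statement \ref{P3} follows.

For \ref{P4}, use \eqref{example}. We have $\sum_j(-1)^j\binom{2K}jj^k=0$ for $0\le k<2K$. So the two laws of $x$ share their first $2K-1$ moments. Since $\bg$ is affine in $x$, the same holds for $\bg$. For $0<x<1$, the response $g_1$ has two disjoint bumps whose height ratio determines $x$. For $x\in\{0,1\}$, both responses are single bumps. Each population thus has exactly $K$ shapes, and none is shared. \hfill$\square$

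\section{Proof of Theorem~\ref{thm:mix}}

\paragraph{Necessity.}
Suppose that $n\rho^{2K}$ is bounded along a subsequence. Then $\rho$ is bounded there too. Use the submodel of Section~\ref{sec:lower}, with the example \eqref{example} and $h^\pm=\mu_*S^{\pm\delta}h$. For $0<x<1$, take $\varphi_m=g_m$ and $v_1=v_2=0$. For $x\in\{0,1\}$, take $\varphi_1=\varphi_2=\mu_*h$ and $v_1=-v_2=(2x-1)\delta$. All components are nonnegative.

Draw $x$ independently for each neuron, from the even law under one hypothesis and from the odd law under the other. Every draw is an admissible parameter with at most $K$ clusters. The intensity of a neuron is
\[
\lambda_0+X_1h^-+X_2h^++x\,X(h^+-h^-),
\]
and $\|X(h^+-h^-)\|^2\lesssim\rho$ by \eqref{X}. The first $2K-1$ moments of $x$ agree. By Lemma~\ref{lem:pois}(ii), the divergence for one neuron is at most
\[
\sum_{k\ge2K}(C\rho)^k/k!=O(\rho^{2K})=O(1/n).
\]
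The divergence for $n$ neurons is then bounded, so the sum of the two error probabilities of any test is bounded away from zero.

Under the two hypotheses, $G$ is supported on two fixed finite sets at positive $\mathbf d$-distance. An estimator with vanishing risk would therefore give a consistent test, which is impossible. We used only that $u_{r,m}\in[0,1]$. This proves \ref{P6} and the necessity in \ref{P5}.

\paragraph{Sufficiency.}
Suppose that $n\rho^{2K}\to\infty$. Then $n\rho\to\infty$ as well. Indeed, $n\rho\ge n\rho^{2K}$ if $\rho\le1$, and $n\rho\ge(n\rho^{2K})^{1/(2K)}$ otherwise.

Let $\Xi$ be the product of $\mathcal F_s^{KM}$, with the $L^2$ topology, and the set of probability measures on $[K]\times[0,V]^M$, with the weak topology. This is a compact metric space. Each parameter $(\mathbf z,\mathbf f,\mathbf v)$ defines a point of $\Xi$ through the empirical measure of the pairs $(z_i,\mathbf v_i)$. The moments and the shape distribution are continuous on $\Xi$.

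Fix $\epsilon>0$. By \ref{P3} and compactness, there is $\epsilon'>0$ such that
\[
\max_{k\le2K}\|\cM_k-\tilde\cM_k\|\le4\epsilon'\quad\Longrightarrow\quad d_{\rm W}(G,\tilde G)\le\epsilon .
\]
Again by compactness, we can fix $D$ so that $\|\cM_k-\Pi^{\otimes k}\cM_k\|\le\epsilon'$ on $\Xi$ for all $k\le2K$. Use the moment estimator with this $D$ and $J=2K$. The bound in \eqref{mse} is at most $C(\Gamma+\Gamma^{2K})/n$. It does not depend on the parameter, and it tends to zero in probability because $\Gamma=O_P(1/\rho)$. So the criterion at the true parameter is at most $\epsilon'$ with probability tending to one, uniformly in the parameter. On that event, the fitted moments are within $4\epsilon'$ of the true ones. The loss is bounded, so $\limsup\mathcal R_K\le\epsilon^2$. Since $\epsilon$ is arbitrary, \ref{P5} follows. \hfill$\square$

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:unmix}
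Fix $m\in[M]$ and a complex $\phi\in L^2[0,T]$. There is a function $U_m\phi$ on $\cX$, determined by $\phi$ and the onsets and real if $\phi$ is real, such that almost surely $\int(U_m\phi)\lambda_i=\int\phi\,g_{i,m}$ for all parameters. For an integer $p\ge1$ and $R\ge M+2p+1$,
\[
\big(\E\|U_m\phi\|^{2p}\big)^{1/p}\le C_p\Big\{\frac{\|\phi\|^2}R+\frac1\rho\sup_{t\le T}\Big|\int_0^t\phi\Big|^2\Big\}.
\]
\end{lemma}

\begin{proof}
Treat the baseline as a component $g_{i,0}=a_{z_i}\mathbf 1_{[0,T]}$ with onset $w_{r,0}=0$. By \ref{A1},
\[
\big(\lambda_{i,r}^{\rm ft}(\xi)\big)_r=\sum_{l=0}^Mg_{i,l}^{\rm ft}(\xi)\,E_l(\xi),\qquad
E_l(\xi)\equiv(e^{-\jj\xi w_{r,l}})_r\in\mathbb C^R .
\]
Let $E^\perp(\xi)$ be the component of $E_m$ orthogonal to the span $\mathcal V$ of the other $M$ vectors, and let $\Delta(\xi)$ be its length. We claim that, for $\xi\ne0$ and $\kappa\equiv\min(1,\tau|\xi|)$,
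\begin{equation}\label{Delta}
(\E\Delta^{-2p})^{1/p}\le C_p/(R\kappa^2).
\end{equation}

First let $R=M+2p+1$, and condition on the onsets of the other stimuli. In a basis matrix of $\mathcal V$, choose a set $I$ of $\dim\mathcal V\le M$ rows whose determinant has maximal modulus. By Cramer's rule, every $x\in\mathcal V$ satisfies $x_r=\sum_{l\in I}\beta_{rl}x_l$, with coefficients $|\beta_{rl}|\le1$. Hence
\[
\Big|E_{m,r}-\sum_{l\in I}\beta_{rl}E_{m,l}\Big|\le(M+1)\Delta\qquad\text{for all }r\notin I .
\]
Condition also on $(w_{l,m})_{l\in I}$. At least $2p+1$ independent entries $E_{m,r}$ remain. Each falls in a given disc of radius $y$ with probability at most $Cy/\kappa$. Thus $\mathbb P(\Delta\le y)\le(Cy/\kappa)^{2p+1}$, which gives \eqref{Delta}. For larger $R$, take $b=\lfloor R/(M+2p+1)\rfloor$ disjoint blocks of trials, with corresponding lengths $\Delta_1,\dots,\Delta_b$. Then $\Delta^2\ge\sum_j\Delta_j^2$, so $\Delta^{-2}\le b^{-2}\sum_j\Delta_j^{-2}$. Minkowski's inequality gives \eqref{Delta}.

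Extend $\phi$ by the constant $-\int_0^T\phi$ on $(T,T+1]$ and by zero elsewhere. It then has a compactly supported antiderivative $\Phi$. Put $\alpha_r\equiv\overline{E_r^\perp}/\Delta^2$. Then
\[
\sum_r\alpha_r\lambda_{i,r}^{\rm ft}=g_{i,m}^{\rm ft},\qquad
\sum_r|\alpha_r|^2=\Delta^{-2},\qquad
\alpha_r(-\xi)=\overline{\alpha_r(\xi)} .
\]
Let $(U_m\phi)(r,\cdot)$ be the restriction to $[0,T]$ of the function with Fourier transform $\alpha_r(-\xi)\phi^{\rm ft}(\xi)$. By Minkowski's inequality and \eqref{Delta},
\[
\big(\E\|U_m\phi\|^{2p}\big)^{1/p}\le\frac{C_p}R\int|\phi^{\rm ft}|^2\Big(1+\frac1{\tau^2\xi^2}\Big)\dd\xi
=2\pi C_p\Big(\frac{\|\phi\|^2}R+\frac{\|\Phi\|^2}\rho\Big).
\]
Since $\rho\le R$, this gives the stated bound. The identity $\int(U_m\phi)\lambda_i=\int\phi\,g_{i,m}$ is Parseval's formula.
\end{proof}

Let $Q$ be the law of the unit-rate Poisson process on $\cX$, and let $\|\cdot\|_1$ be the norm of $L^1(Q)$. For bounded complex $\lambda$, put $\cL(\lambda)\equiv e^{-\int(\lambda-1)}\prod_{x\in N}\lambda(x)$. When $\lambda\ge0$, this is the density of the Poisson process with intensity $\lambda$. Call $\lambda$ \emph{regular} if $A/2\le\lambda\le3A/2$.

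\begin{lemma}\label{lem:pois}
\begin{enumerate}[label=(\roman*)]
\item The map $\cL:L^\infty(\cX)\to L^1(Q)$ is holomorphic. For regular $\lambda$ and bounded complex $\gamma$, we have $\|\cL(\lambda+\gamma)\|_1\le\exp(\|\gamma\|^2/A)$.
\item Let $P_j=\E_j\cL(\lambda)$, $j=0,1$, for two priors on regular intensities. Then
\[
\int\frac{(P_1-P_0)^2}{P_0}\dd Q\le\sup_{\lambda'}\sum_{k\ge1}\frac{(2/A)^k}{k!}\big\|\E_1(\lambda-\lambda')^{\otimes k}-\E_0(\lambda-\lambda')^{\otimes k}\big\|^2,
\]
where $\lambda'$ ranges over the support of the prior $\E_0$.
\item If $\lambda$ and $\lambda+\gamma$ are regular and $\|\gamma\|\lesssim1$, then
\[
\int\{\cL(\lambda+\gamma)-\cL(\lambda)\}^4\,\cL(\lambda)^{-3}\dd Q\lesssim\|\gamma\|^4+\int\gamma^4 .
\]
\end{enumerate}
\end{lemma}

Part (ii) is a Poisson version of the moment comparisons for Gaussian mixtures in \citet{BNR20} and \citet{WY20}.

\begin{proof}
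On configurations with $k$ points, the product in $\cL$ is a homogeneous polynomial in $\lambda$ with $L^1(Q)$ norm at most $(RT\|\lambda\|_\infty)^k/k!$. This gives holomorphy. By \eqref{pgf},
\begin{equation}\label{gram}
\int\cL(\lambda+\gamma)\,\overline{\cL(\lambda+\tilde\gamma)}\,\cL(\lambda)^{-1}\dd Q=\exp\int\gamma\overline{\tilde\gamma}/\lambda .
\end{equation}
The Cauchy--Schwarz inequality then gives (i).

For (ii), Jensen's inequality gives $1/P_0\le\E_0\{1/\cL(\lambda')\}$. Evaluate $\int(P_1-P_0)^2/\cL(\lambda')\dd Q$ by \eqref{gram} and expand the exponential. The result is
\[
\sum_{k\ge1}\frac1{k!}\Big\|(\E_1-\E_0)\Big(\frac{\lambda-\lambda'}{\sqrt{\lambda'}}\Big)^{\otimes k}\Big\|^2,
\]
and $\lambda'\ge A/2$ gives the bound.

For (iii), let $u=\gamma/\lambda$ and $x_j=\int\{(1+u)^j-1-ju\}\lambda$, so that $x_j=O(\|\gamma\|^2)$ for $j\le4$. By \eqref{pgf}, the integral equals $\sum_{j=0}^4(-1)^j\binom4je^{x_j}$. Write $e^{x_j}=1+x_j+O(\|\gamma\|^4)$. The constant terms cancel, and the linear terms sum to $\int u^4\lambda$.
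\end{proof}

\begin{lemma}\label{lem:bump}
Let $1\le B\le D$ be integers, and put $y_0\equiv\delta/\{16\log(eD/B)\}$. There is an even $C^\infty$ probability density $h$, supported in $[-3\delta/4,3\delta/4]$ and constant on $[-\delta/4,\delta/4]$, with the following properties. The constants do not depend on $B$ or $D$.
\begin{enumerate}[label=(\roman*)]
\item $\int h(t)\cos(k\omega t)\dd t=0$ for integers $k\ge1$, $h(0)=1/\delta$, and $\|h^{(j)}\|_\infty\le C_j$ for every $j$.
\item The Taylor polynomial $h_z(t)\equiv\sum_{k\le D}h^{(k)}(t)z^k/k!$ satisfies
\[
\|h_z-h\|_\infty+\|h_z'-h'\|_\infty\le Ce^B|z|\qquad\text{for complex }|z|\le y_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical construction by repeated convolution \citep[Section~1.3]{Ho90}. Convolve the uniform density on $[-\delta/2,\delta/2]$, a fixed even $C^\infty$ density $\chi$ on $[-\delta/8,\delta/8]$, and $D$ centered uniform densities of lengths $4y_0/\max(l,B)$, $l\le D$. These lengths sum to at most $4y_0\log(eD/B)=\delta/4$. This gives the support and the value $1/\delta$ on $[-\delta/4,\delta/4]$. The transform of the first factor vanishes at $k\omega$, and derivatives can be placed on $\chi$. This proves (i).

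The derivative of the $l$-th short uniform density has total variation $\max(l,B)/(2y_0)$. For $k\le D$, place one derivative on each of the first $k$ of them and $j$ derivatives on $\chi$. Since $\prod_{l\le k}\max(l,B)\le e^Bk!$, we obtain
\[
\|h^{(k+j)}\|_\infty\le C_je^Bk!\,(2y_0)^{-k}.
\]
Apply this with $k-1$ in place of $k$ and $j\in\{1,2\}$. For $k\ge1$, the $k$-th terms of $h_z$ and $h_z'$ are then at most $Ce^B|z|2^{-(k-1)}$. Summing gives (ii).
\end{proof}

\begin{lemma}\label{lem:osc}
Let $\Psi(v,\vartheta)$ be a smooth function with values in a complex Banach space, $2\pi$-periodic in $\vartheta$ and zero for $|v|\ge\delta$. Suppose that each $\partial_v^D\Psi(v,\vartheta)$ is the $D$-th derivative at $0$ of an entire function $z\mapsto\Psi_z$ with norm at most $\Lambda$ on $|z|=y$. Then, for $L>0$,
\[
\Big\|\int\{\Psi(v,Lv)-\Psi(v,Lv+\pi)\}\dd v\Big\|\le4\delta\Lambda\Big(\frac{\pi D}{2Ly}\Big)^D .
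\]
\end{lemma}

\begin{proof}
The function $H(v,\vartheta)\equiv\Psi(v,\vartheta)-\Psi(v,\vartheta+\pi)$ changes sign when $\vartheta$ increases by $\pi$. Hence $\int H(v,Lv)\dd v=-\int H(v+\pi/L,Lv)\dd v$. The integral is therefore unchanged if $H$ is replaced by
\[
\tfrac12\{H(v,\vartheta)-H(v+\pi/L,\vartheta)\}=-\tfrac12\int_0^{\pi/L}\partial_vH(v+u,\vartheta)\dd u .
\]
This function has the same sign property. After $D$ repetitions, the norm of the integral is at most $4\delta\{\pi/(2L)\}^D\sup\|\partial_v^D\Psi\|$. Cauchy's estimate bounds the supremum by $\Lambda D!\,y^{-D}$.
\end{proof}

\begin{lemma}\label{lem:entire}
\begin{enumerate}[label=(\roman*)]
\item Let $\Phi$ be entire, with $\Phi(0)=1$ and $|\Phi(z)|\le Ce^{C|z|}$. For each $x\ge1$, there is a circle about $0$ of radius in $[x,2x]$ on which $|\Phi|\ge e^{-C'x}$. Here $C'$ depends only on $C$.
\item Let $C_0\ge1$ bound $\int|f|$ on $\mathcal F_s$. For $f\in\mathcal F_s$, the function $\Omega\equiv\log(C_0/|f^{\rm ft}|)$ satisfies $\int\Omega(\xi)(1+\xi^2)^{-1}\dd\xi\le C$.
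\end{enumerate}
\end{lemma}

\begin{proof}
We use the minimum modulus theorem \citep[Chapter~I, Theorem~11]{Le80}. If $\Phi$ is entire, $\Phi(0)=1$ and $0<\beta<3e/2$, then
\[
\log|\Phi(z)|\ge-\Big(2+\log\frac{3e}{2\beta}\Big)\log\max_{|\zeta|=2er}|\Phi(\zeta)|
\]
for $|z|\le r$, outside discs whose radii sum to at most $4\beta r$. Take $r=2x$ and $\beta=1/32$. The diameters of the discs sum to at most $x/2$, so some circle of radius in $[x,2x]$ avoids them. This proves (i).

The function $\Phi(z)=\int f(t)e^{\jj zt}\dd t$ is bounded by $C_0$ in the upper half-plane. For a small constant $y>0$, we have $|\Phi(\jj y)|\ge\mu_0/2$. Since $\log|\Phi|$ is subharmonic and bounded above,
\[
\frac1\pi\int\frac{y\,\Omega(\xi)}{y^2+\xi^2}\dd\xi\le\log\frac{2C_0}{\mu_0}.
\]
This proves (ii).
\end{proof}

\begin{lemma}\label{lem:indep}
Let $f_1,\dots,f_N$ be nonzero, real, compactly supported $L^2$ functions, no two of which are translates of each other. Let $\alpha_1,\dots,\alpha_N$ be finite signed measures with compact support. If
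\[
\sum_{k\le N}\int(S^vf_k)^{\otimes p}\,\alpha_k(\mathrm dv)=0\qquad\text{for }p=1,\dots,N,
\]
then all the $\alpha_k$ vanish.
\end{lemma}

\begin{proof}
We first prove a claim. Let $F_1,\dots,F_N$ be nonzero entire functions such that no ratio $F_k/F_{k'}$, $k\ne k'$, has the form $ce^{bz}$. If $p\ge N$ and entire functions $E_k$ satisfy
\begin{equation}\label{rel}
\sum_{k\le N}E_k(\xi_1+\dots+\xi_p)\prod_{l\le p}F_k(\xi_l)\equiv0,
\end{equation}
then all the $E_k$ vanish.

The claim is clear for $N=1$. Let $N\ge2$. If some $E_k$ is identically zero, induction applies, so suppose that none is. Put $x=\xi_1+\dots+\xi_{p-1}$ and $\xi_p=\zeta-x$. For each fixed $\zeta$, \eqref{rel} becomes a relation of the same form in $p-1$ variables, with coefficients
\[
H_k^\zeta(x)\equiv E_k(\zeta)F_k(\zeta-x).
\]
Combine the relations for two values $\zeta,\zeta'$ so as to eliminate the $N$-th term. The new coefficients are $H_k^\zeta H_N^{\zeta'}-H_k^{\zeta'}H_N^\zeta$ for $k<N$, and they vanish by induction. Thus $H_1^\zeta/H_N^\zeta$ is the same function of $x$ for all $\zeta$ with $E_1(\zeta)E_N(\zeta)\ne0$. Taking the logarithmic derivative in $x$ shows that $(F_1'/F_1-F_N'/F_N)(\zeta-x)$ does not depend on $\zeta$. It is therefore constant, and $F_1/F_N=ce^{bz}$. This contradiction proves the claim.

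Now let $F_k=f_k^{\rm ft}$. If $F_k/F_{k'}=ce^{bz}$, then $b$ is purely imaginary, because $|F_k/F_{k'}|$ is even on the real line. So $f_k$ is a multiple of a translate of $f_{k'}$. Group the functions into $N_0$ classes under this relation, and absorb the translations into the measures $\alpha_k$. Within a class we then have $f_k=c_kf$, with distinct nonzero numbers $c_k$.

Take Fourier transforms in the hypothesis and apply the claim to the $N_0$ classes. For each class and each $p=N_0,\dots,N$, we obtain $\sum_kc_k^p\alpha_k=0$, where the sum is over the class. A class has at most $N-N_0+1$ members. These equations therefore contain an invertible Vandermonde system, and every $\alpha_k$ vanishes.
\end{proof}

\end{document}
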